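# Sharp Limits on Spurious Direct Effects on Recurrent Events When Only the Hazard Ratio for Death Is Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for a separable direct effect on recurrent events assume that recurrence and death have no unmeasured common cause. We drop this assumption in a randomized trial, leave the common causes unrestricted, and bound only the patient-level hazard ratio for death. Suppose that treatment has no direct effect and that this ratio always lies between 1 and $\theta$. We prove that the Kullback–Leibler divergence between the observed recurrence intensities of the two arms is at most $d(1-\theta)(\rho-\rho^{1/\theta})$. Here $d$ is the probability of death under control, and $\rho$ is the fraction of $1-\theta$ that remains visible in the average history-adjusted hazard ratio. The bound can be approached for every $d\in(0,1)$, $\theta$ and $\rho$. When $\theta-1$ is of order $n^{-1/2}$, it gives the exact worst-case type I error of asymptotically linear tests that adjust fully for survival, and the smallest constant correction that restores their level. For any compact range of positive hazard ratios, we also characterize the observed laws that survival alone can explain. This yields a test that is valid at every sample size and consistent against all other laws.

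## 1. Introduction

Patients who live on a ventricular assist device often bleed repeatedly, and many die during follow-up. When two devices differ in mortality, a difference in bleeding is hard to interpret. A device may act on bleeding, or it may only change who is still alive to bleed. The same difficulty arises for hospitalizations in heart failure.

The mean frequency function of Ghosh and Lin (2000) counts longer survival against a treatment. The while-alive rate of Mao (2023) adjusts for time alive, but Huang, Zhou, Zhang and Song (2026) showed that its test can reject too often when the recurrence rate changes over time. They proposed a replacement, PR-MSMaT, based on the separable effects of Stensrud et al. (2022) and Janvin et al. (2024). In their registry analysis, the device with higher mortality appeared to cause less bleeding.

That conclusion requires the dismissible component conditions, which exclude unmeasured common causes of recurrence and death. A device that removes frail patients early could produce the same pattern without affecting bleeding. Huang et al. list a sensitivity analysis for these conditions as an open problem. The common cause of concern is the patient's whole evolving state of health, whose strength is difficult to specify.

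Joint frailty models deal with the common cause by modeling it (Wang, Qin and Chiang, 2001; Liu, Wolfe and Huang, 2004). Sensitivity analyses in the tradition of Cornfield et al. (1959) bound the departure from an identifying assumption. Sharp versions exist for mediation (Ding and VanderWeele, 2016), principal strata (Chen, Harhay and Li, 2026), and separable effects with a single mediator and post-treatment confounders (Levis and Bonvini, 2026). Zhang and Rubin (2003), Lee (2009) and Kwon and Roth (2026) leave confounding unrestricted, for an intermediate variable measured once.

The work closest in spirit is that of Ding and VanderWeele, who build on Greenland (2003). One of their two parameters can be written through the conditional effect of treatment on the mediator. For survival it involves the largest patient-level ratio of survival probabilities, which can be infinite even under a constant hazard ratio. We also use the classical observation that frailty attenuates hazard ratios and that the attenuation is informative about the frailty (Elbers and Ridder, 1982; Aalen, Cook and Røysland, 2015).

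We restrict only how much treatment changes a patient's hazard of death. Theorem 1 gives the largest apparent direct effect that can then arise, when treatment moves every patient's hazard in the same direction. Theorem 2 gives the resulting worst-case type I error for small mortality effects. Theorem 3 allows effects in both directions and determines which observed laws refute the null hypothesis. To our knowledge these results are new.

Section 2 revisits the separable-effects test, and Section 3 sets out the sensitivity framework. Section 4 states the results, Section 5 evaluates them numerically, and Section 6 discusses their limits. Proofs are in the Appendices.

## 2. The Separable-Effects Test: A Revisit

Treatment $A\in\{0,1\}$ is randomized with known probability $\pi=P(A=1)\in(0,1)$, and patients are followed over $[0,\tau]$. Let $D$ be the time of death, with $D=\infty$ for survivors, and let $\Delta=I(D\le\tau)$. The process $N(t)$ counts the recurrences up to $t$, which occur at finitely many distinct times strictly before $D$. We observe $O=(N,D)$. Its law in arm $a$ is $P_a$, with expectation $E_a$, and $\mathcal F_t$ is the observed history.

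When they exist, let $\lambda_a(t)$ and $h_a(t)$ be the intensities of recurrence and death in arm $a$ given the observed history. The g-formula for treatment components $(a_Y,a_D)$ is the law $Q^{a_Y,a_D}$ with intensities $\lambda_{a_Y}$ and $h_{a_D}$. PR-MSMaT compares mean counts under $Q^{1,a_D}$ and $Q^{0,a_D}$. Any effect that it targets therefore comes from a difference between $\lambda_1$ and $\lambda_0$.

With $\psi(y)=y-1-\log y$, we measure this difference by
$$
J=E_0\int_0^{D\wedge\tau}\lambda_0(t)\,\psi\{\lambda_1(t)/\lambda_0(t)\}\,dt. \tag{1}
$$
This is the Kullback–Leibler divergence $\mathrm{KL}(Q^{0,0}\,\|\,Q^{1,0})$. By Pinsker's inequality, the apparent direct effect on the probability of any event, at $a_D=0$, is at most $(J/2)^{1/2}$.

For a patient who dies, let $\eta=h_1(D)/h_0(D)$ be the history-adjusted hazard ratio at the time of death. Put
$$
d=P_0(\Delta=1),\qquad \bar\eta=E_0(\eta\mid\Delta=1).
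$$
For equivalent laws, Jacod's likelihood formula (Andersen et al., 1993, Section II.7) gives
$$
\mathrm{KL}(P_0\,\|\,P_1)=J+E_0\{\Delta\psi(\eta)\}. \tag{2}
$$

**Example 1.** Unrecorded acute episodes arrive as a Poisson process with the same rate $\nu$ in both arms. Each episode is either fatal or followed at once by a bleed. A control patient survives an episode with probability $0.8$. Treatment doubles the hazard during an episode and does nothing else, so a treated patient survives it with probability $0.64$. Then
$$
(\lambda_0,h_0)=(0.8\nu,\,0.2\nu),\qquad(\lambda_1,h_1)=(0.64\nu,\,0.36\nu).
$$
All rates are constant, so no model check would raise concern. The g-formula nevertheless credits the more lethal treatment with a 20% direct reduction in bleeding.

## 3. Hazard-Ratio Sensitivity Framework

Fix an interval $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$. The null hypothesis $\mathcal H(\Theta)$ says that treatment acts only on the hazard of death, by a factor in $\Theta$. Formally, each patient has a latent triple $W=(N^*,H,r)$ with the following properties.

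1. $W$ is independent of $A$. Here $N^*$ is a countable set of times in $(0,\tau]$. The function $H:[0,\tau]\to[0,\infty]$ is nondecreasing and right-continuous with $H(0)=0$, and $r:[0,\infty)\to\Theta$ is measurable.
2. Given $(W,A)$, a threshold $K$ has hazard $1$ if $A=0$ and hazard $r(k)$ if $A=1$. Death occurs at $D=\inf\{t\le\tau:H(t)\ge K\}$.
3. The observed recurrences are the points of $N^*$ before $D$. They are finite in number for every value of $K$.

The law of $W$ is otherwise arbitrary. Write $R(k)=\int_0^k r$. Given $W$, the probability of surviving past $t$ is $e^{-H(t)}$ under control and $e^{-R\{H(t)\}}$ under treatment.

To see what this covers, let recurrences and an unmeasured health process evolve jointly in any way that does not involve $A$. Let the death hazard depend on $A$ and on the past of both. Run these dynamics with death switched off, and take $N^*$ to be the resulting recurrences, $H$ the cumulative control hazard, and $r\{H(t)\}$ the hazard ratio at $t$. This is a mathematical device, and no intervention that prevents death is presumed.

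The framework thus allows time-varying frailty, effects of past events on recurrence and death, and hazard ratios that vary over patients and time. Jumps of $H$ represent acute episodes, and Example 1 has $r\equiv2$.

Put $L(k)=e^{k-R(k)}$. The likelihood ratio between the arms for the data $(W,K\wedge H(\tau),\Delta)$ is
$$
Z=r(K)^\Delta L\{K\wedge H(\tau)\}.
$$
These data determine $O$. Hence $P_0$ and $P_1$ are equivalent, and $P_1$ has intensities whenever $P_0$ does. For bounded $v$,
$$
E_0\{\Delta v(K)\mid W\}=\int_0^{H(\tau)}v(k)e^{-k}dk=E_0\Big\{\int_0^{K\wedge H(\tau)}v(k)\,dk\ \Big|\ W\Big\}.
$$
It follows that $E_0(-\log Z)=E_0[\Delta\psi\{r(K)\}]$. The data-processing inequality, (2) and Jensen's inequality then give a first bound,
$$
J\le E_0[\Delta\psi\{r(K)\}]-d\,\psi(\bar\eta). \tag{3}
$$

In words, deaths supply a limited amount of information about the treatment arm. Some of it appears in the observed death hazards, and only the remainder can appear in the recurrences. The strength of the confounding does not enter.

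## 4. Sharp Bounds and Tests

### 4.1 The largest spurious direct effect

For $\theta>0$ with $\theta\ne1$, let $\Theta_\theta$ be the closed interval with endpoints $\theta$ and $1$. Define
$$
\rho=\frac{1-\bar\eta}{1-\theta},\qquad F_\theta(\rho)=(1-\theta)(\rho-\rho^{1/\theta}).
$$

**Theorem 1.** *Suppose that $\mathcal H(\Theta_\theta)$ holds, $P_0$ has intensities, and $d>0$. Then $0\le\rho\le1$ and*
$$
J\le d\,F_\theta(\rho)\le d\,(1-\theta)^2\theta^{\theta/(1-\theta)}. \tag{4}
$$
*Conversely, fix $d\in(0,1)$ and $\rho_*\in[0,1]$. There is a sequence of null models with constant hazard ratio $r\equiv\theta$ and death probability $d$ along which $\rho\to\rho_*$ and $J\to dF_\theta(\rho_*)$.*

See Appendices I and II for the proof. Every quantity in (4) except $\theta$ is determined by the observed laws. The inequality is therefore a Cornfield-type condition: it says how large a one-directional mortality effect must be to explain an apparent direct effect.

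At $\rho=1$ there is no attenuation, and no confounder can create a spurious effect. Near this endpoint, (3) is almost sharp for a constant hazard ratio. Unlike (3), the exact bound also vanishes at $\rho=0$.

### 4.2 Worst-case type I error

Now let the mortality effect be of the order that a trial of $n$ independent patients can detect. Fix the law of $(N^*,H,\varepsilon)$, where $\varepsilon$ is a random function with $|\varepsilon|\le1$. For a constant $\gamma\ne0$, put
$$
r_n(k)=1-\gamma\varepsilon(k)/\sqrt n,\qquad \theta_n=1-\gamma/\sqrt n .
$$
Assume that $P_0$ has intensities and $d>0$. Consider any statistic that satisfies, when both arms have law $P_0$,
$$
T_n=\frac{\sum_{i=1}^n(A_i-\pi)f(O_i)}{\{n\pi(1-\pi)\}^{1/2}}+o_p(1),\qquad E_0f=0,\quad E_0f^2=1. \tag{5}
$$

Let $M^N$ and $M^D$ be the observed recurrence and death martingales under $P_0$. By martingale representation, the mean-zero part of $L^2(P_0)$ is the orthogonal sum of the spaces $\mathcal N$ and $\mathcal D$ of integrals with respect to them.

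We say that $T_n$ *adjusts fully for survival* if $f\in\mathcal N$. Otherwise, some local change in the observed death hazard alone would shift $T_n$. An important case is $f_Y$, the normalized projection of $N(\tau)$ on $\mathcal N$. It is the standardized nonparametric influence function of the g-formula contrast of mean counts at $\tau$, because only the $\mathcal N$-component of a score moves that contrast.

The score of the mortality effect is $s=E_0(S\mid O)$, where
$$
S=\gamma\Big\{\int_0^{K\wedge H(\tau)}\varepsilon(k)\,dk-\Delta\varepsilon(K)\Big\}.
$$
In this subsection we write
$$
\rho=-\frac{E_0\{sM^D(\tau)\}}{\gamma d},\qquad \zeta=|\gamma|\{\pi(1-\pi)d\}^{1/2}.
$$
This $\rho$ is the local version of the one in Theorem 1. The constant $\zeta$ is the noncentrality that the log-rank test would have under hazard ratio $\theta_n$ without frailty.

**Theorem 2.** *In this setting, $T_n$ converges in law to $N(\xi,1)$, where $\xi=\{\pi(1-\pi)\}^{1/2}E_0(fs)$.*

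*(a) Always $|\xi|\le\zeta$. If $f$ is orthogonal to $M^D(\tau)$, then $|\xi|\le\zeta(1-\rho^2)^{1/2}$.*

*(b) If $0\le\varepsilon\le1$ and $f\in\mathcal N$, then $0\le\rho\le1$ and*
$$
|\xi|\le\zeta\{2\rho\log(1/\rho)\}^{1/2}\le\zeta\,(2/e)^{1/2}.
$$

*(c) Fix $d\in(0,1)$, $\rho_*\in[0,1]$ and a sign. There is a sequence of models with $\varepsilon\equiv1$ and death probability $d$ along which $\rho\to\rho_*$ and, for $f=f_Y$, $\xi\to\pm\zeta\{2\rho_*\log(1/\rho_*)\}^{1/2}$.*

See Appendix III for the proof. For one-directional mortality effects, the worst-case asymptotic size of a fully adjusted one-sided test of nominal level $\alpha$ is thus
$$
\Phi\big[-z_{1-\alpha}+\zeta\{2\rho\log(1/\rho)\}^{1/2}\big]. \tag{6}
$$
If $n_D$ deaths are observed, the test that rejects when
$$
T_n>z_{1-\alpha}+(2/e)^{1/2}\,|1-\theta_n|\,\{\pi(1-\pi)n_D\}^{1/2}
$$
has asymptotic level $\alpha$ under the conditions of (b). By (c), no smaller constant than $(2/e)^{1/2}\approx0.858$ suffices. By (a), the constant $1$ protects every statistic of the form (5), even against mortality effects of both signs.

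### 4.3 Tests that need no model

Estimating $J$ or $f_Y$ requires models for the intensities. The following linear form of Theorem 1 does not.

**Lemma 1.** *Suppose that $\mathcal H(\Theta_\theta)$ holds. Let $x\ge0$ and $c=\theta e^{(1-\theta)x}$. Let $w=w(O)>0$ satisfy $(w-1)(1-\theta)\ge0$ and $E_0|\log w|<\infty$, and put $g=wc^\Delta$. Then*
$$
1-E_0\log g-E_1(1/g)\le d\,\big\{(1-\theta)^2e^{-x}/\theta-\psi(1/c)\big\}. \tag{7}
$$

The left side is the usual variational expression for a Kullback–Leibler divergence (Nguyen, Wainwright and Jordan, 2010). Since $d=E_0\Delta$, (7) involves only means within arms. One may choose $x$ and a bounded $\log w$ from a working model fitted to part of the sample, and then test (7) on the rest. A wrong working model can cost power but does not affect the level.

We can also describe all the restrictions that the null places on the data. Call a pair $(P_0,P_1)$ *compatible* if some model in $\mathcal H(\Theta)$ generates it. Write an observation as $o=(t_1,\dots,t_j;D)$. For each $j$, give these coordinates the Euclidean topology, with $D=\infty$ isolated. Enlarge the sample space to its closure by allowing times to be tied or zero.

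For a deterministic triple $\omega=(N^*,H,r)$, let $O_\omega(k)$ be the observation produced by $K=k$. Define
$$
V(u_0,u_1)=\sup_\omega\int_0^\infty\big[u_0\{O_\omega(k)\}e^{-k}+u_1\{O_\omega(k)\}r(k)e^{-R(k)}\big]dk .
$$
This is a deterministic optimization over a single patient's path.

**Theorem 3.** *Let $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$. Two laws $P_0,P_1$ of $O$ are compatible if and only if*
$$
E_0u_0+E_1u_1\le V(u_0,u_1)\quad\text{for all bounded continuous }u_0,u_1. \tag{8}
$$
*For each $\alpha\in(0,1)$, there are tests that have level $\alpha$ under $\mathcal H(\Theta)$ for every $n$, and whose power tends to one at every incompatible pair.*

No valid test can be consistent against a larger class. For constant rates, compatibility has a closed form. When $\theta_-<1<\theta_+$, let
$$
\varphi(p,q)=\max_{\theta\in\{\theta_-,\theta_+\}}p\,(q/p)^{1/(1-\theta)} .
$$

**Proposition 1.** *Let $\theta_-<1<\theta_+$, and let the intensities $\lambda_a,h_a$ be positive constants. Put $\nu=\varphi(\lambda_0,\lambda_1)$ and $\tilde h_a=h_a+\lambda_a-\nu$. The pair is compatible if and only if $\theta_-\tilde h_0\le\tilde h_1\le\theta_+\tilde h_0$.*

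See Appendix IV for both proofs.

## 5. Numerical Illustration

The figures below are evaluations of the formulas, not simulation results.

*The bound is nearly attained by ordinary data.* Example 1 has $\theta=2$, $\bar\eta=1.8$ and $\rho=0.8$. There $J/d=4\psi(0.8)=0.0926$, while $F_2(0.8)=0.0944$.

*A rate ratio can be checked by hand.* Let $\mathrm{RR}=E_0\int\lambda_1\big/E_0\int\lambda_0$, with both integrals over $[0,D\wedge\tau]$. Jensen's inequality gives $J\ge E_0\{N(\tau)\}\psi(\mathrm{RR})$. With four recurrences per death in the control arm, the outer bound in (4) confines a spurious RR to the following intervals, whatever the confounder.

| Patient-level hazard ratio | Interval containing RR |
|---|---|
| between 0.8 and 1 | 0.91 to 1.10 |
| between 0.5 and 1 | 0.77 to 1.28 |
| between 1 and 2 | 0.68 to 1.40 |

*Slight attenuation can inflate the type I error.* The next table gives (6), in percent, for a nominal level of 2.5%. A balanced trial with 400 deaths and $\theta=0.8$ has $\zeta=2$.

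| | $\rho=0.99$ | $\rho=0.9$ | $\rho=0.75$ | $\rho=1/e$ |
|---|---|---|---|---|
| $\zeta=1$ | 3.4 | 6.4 | 9.6 | 13.5 |
| $\zeta=2$ | 4.7 | 13.8 | 25.9 | 40.3 |
| $\zeta=3$ | 6.2 | 25.7 | 50.4 | 73.0 |

*Equal observed mortality does not exclude a spurious effect.* Take constant rates with $h_0=h_1=h$ and $\lambda_1/\lambda_0=0.75$, and let $\Theta=[1/\Gamma,\Gamma]$. By Proposition 1, survival alone can explain the data exactly when $h/\lambda_0$ reaches a threshold. The threshold is about $3.41$ for $\Gamma=1.25$, $1.53$ for $\Gamma=1.5$, and $0.83$ for $\Gamma=2$.

## 6. Discussion

A bound on the patient-level hazard ratio is enough to test for a direct effect on recurrent events, with no assumption about the common causes of recurrence and death. The allowance for confounding grows with the number of deaths. It is modest relative to a real effect when recurrences far outnumber deaths. It can be large when mortality is high and very unequal between arms, the situation reported by Huang et al. (2026). We have not reanalyzed their data.

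The results have several limits. The range $\Theta$ concerns hazards conditional on unmeasured health, so it is a sensitivity parameter and should not be equated with a fitted Cox hazard ratio. Our null says that treatment has no direct effect at all, which is stronger than equality of two mean functions, and we do not bound the size of a nonzero effect. We assume randomization and complete follow-up to $\tau$.

Two questions remain open. For mortality effects of both signs, the best constant in the correction of a fully adjusted test lies between $(2/e)^{1/2}$ and $1$, and we have not determined it. The test in Theorem 3 is a theoretical construction, and a practical version would need an efficient way to compute $V$.

## Appendix I. Proof of Lemma 1 and the Bound in Theorem 1

**Step 1: reduction to deaths.** Let $\chi(y)=\psi(y)I\{(y-1)(\theta-1)>0\}$. This function is continuously differentiable, and
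$$
\chi(yv)\le\chi(y)\quad\text{whenever }(v-1)(1-\theta)\ge0. \tag{A.1}
$$
Both $v=w$ and $v=L(k)$ qualify. In particular, $\psi(Z/g)\ge\Delta\chi(Z/c)$.

If $E_1(1/g)=\infty$, then (7) is trivial. Otherwise
$$
E_0\psi(Z/g)=E_1(1/g)-1+E_0\log g+E_0[\Delta\psi\{r(K)\}].
$$
Hence the left side of (7) is at most
$$
E\int_0^{H(\tau)}\big[\psi\{r(k)\}-\chi\{r(k)L(k)/c\}\big]e^{-k}dk. \tag{A.2}
$$
The term in square brackets is bounded, because $\chi\{r(k)L(k)/c\}\le\chi(\theta/c)$.

**Step 2: a pointwise inequality.** We bound (A.2) by a verification argument of the kind used in optimal control. For $l>0$, define
$$
m(l)=\int_0^\infty\chi\big(l\theta e^{(1-\theta)k}/c\big)e^{-k}dk .
$$
The integrand vanishes for large $k$, locally uniformly in $l$, so $m$ is continuously differentiable. Integration by parts gives
$$
(1-\theta)\,l\,m'(l)=m(l)-\chi(\theta l/c).
$$
We claim that for all $l>0$ and $r\in\Theta_\theta$,
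$$
\psi(r)-\chi(rl/c)+m(l)-(1-r)\,l\,m'(l)\le\psi(\theta). \tag{A.3}
$$
The left side is continuously differentiable in $r$, and its second derivative is piecewise $r^{-2}$ or $0$. It is therefore convex, and we need only check the two endpoints.

At $r=\theta$ there is equality. At $r=1$ we need $m(l)\le\psi(\theta)+\chi(b)$, where $b=l/c$. Let $Z_*=\theta e^{(1-\theta)K_*}$, with $K_*$ standard exponential. Then $m(l)=E\chi(bZ_*)$, $EZ_*=1$ and $E\log Z_*=-\psi(\theta)$. If $(b-1)(\theta-1)\ge0$, then
$$
m(l)\le E\psi(bZ_*)=\psi(b)+\psi(\theta)=\chi(b)+\psi(\theta).
$$
Otherwise (A.1) gives $m(l)\le E\chi(Z_*)\le\psi(\theta)$. This proves (A.3).

**Step 3: integration along a patient's path.** Fix $W$ and let $U(k)=e^{-k}[m(1)-m\{L(k)\}]$. Then $U(0)=0$, and $U\ge0$ by (A.1). Since $L'=(1-r)L$ almost everywhere, (A.3) gives
$$
U'(k)\le e^{-k}\big[\psi(\theta)-m(1)-\psi\{r(k)\}+\chi\{r(k)L(k)/c\}\big].
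$$
Integrate over $[0,H(\tau)]$ and take expectations. It follows that (A.2) is at most $d\{\psi(\theta)-m(1)\}$. Finally,
$$
\begin{aligned}
m(1)&=\int_0^x\psi\big(e^{-(1-\theta)(x-k)}\big)e^{-k}dk\\
&=\frac1c-\frac{e^{-x}}\theta-(1-e^{-x})+(1-\theta)(x-1+e^{-x})\\
&=\psi(1/c)+\psi(\theta)-(1-\theta)^2e^{-x}/\theta .
\end{aligned}
$$
This proves Lemma 1.

**Step 4: choice of $w$ and $x$.** Let $z=dP_1/dP_0$, and let $z_t=E_0(z\mid\mathcal F_t)$ be the right-continuous likelihood ratio process. On $\{D>t\}$, the observed history is $N^*\cap(0,t]$. If $\theta<1$, then $e^{-R\{H(t)\}}\ge e^{-H(t)}$, so $z_t\ge1$ on that event. If $\theta>1$, both inequalities are reversed. By right-continuity, these statements hold simultaneously for all $t<D$.

Take $w=z_{D-}$ when $\Delta=1$ and $w=z$ otherwise. Then $(w-1)(1-\theta)\ge0$, and Jacod's formula gives $z=w\eta^\Delta$. The divergence in (2) is finite by data processing. Hence $\log z$, $\Delta\eta$ and $\Delta\log\eta$ are integrable, and so is $\log w$.

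With $g=z(c/\eta)^\Delta$, equation (2) gives
$$
E_1(1/g)=1-d+d\bar\eta/c,\qquad -E_0\log g=J+d(\bar\eta-1-\log c).
$$
Substituting in (7), we obtain for every $x\ge0$
$$
0\le J/d\le(1-\theta)^2e^{-x}/\theta+\rho\,(1-\theta)(1-1/c). \tag{A.4}
$$
At $x=0$ the right side is $(1-\theta)^2(1-\rho)/\theta$, so $\rho\le1$. As $x\to\infty$, the first term vanishes and $(1-\theta)(1-1/c)$ has a positive, possibly infinite, limit. Thus $\rho\ge0$, and $J=0$ if $\rho=0$.

If $\rho>0$, choose $x$ with $e^{-\theta x}=\rho$. Then $e^{-x}=\rho^{1/\theta}$ and $\rho/c=e^{-x}/\theta$, so the right side of (A.4) equals $F_\theta(\rho)$. This concave function is largest at $\rho=\theta^{\theta/(1-\theta)}$, which proves (4). ∎

## Appendix II. Sharpness in Theorem 1

By continuity of $F_\theta$, it suffices to treat $0<\rho_*<1$. Define $x>0$ by $e^{-\theta x}=\rho_*$, and fix $\kappa>x$. Let $\sigma(k)=\infty$ for $k\le x$, and
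$$
\sigma(k)=e^{-\theta k}\,\frac{1-e^{-(1-\theta)x}}{e^{(1-\theta)(k-x)}-1},\qquad k>x.
$$
For either sign of $1-\theta$, this function is positive and decreasing on $(x,\infty)$. It satisfies
$$
\frac{e^{-\theta k}+\sigma(k)}{e^{-k}+\sigma(k)}=e^{(1-\theta)(k-x)}. \tag{A.5}
$$

Divide $[0,\tau/2]$ into $M$ equal stages, and let nothing happen after $\tau/2$. Define $\delta$ by $\{1-\delta(1-e^{-\kappa})\}^M=1-d$, so that $\delta\to0$ as $M\to\infty$. Independently in each stage, a patient is *ill* with probability $\delta$ and *well* otherwise. During the first half of a stage, a clock $k$ runs linearly from $0$ to $\kappa$.

- For an ill patient, $H$ increases with the clock, and there is no recurrence in the stage.
- For a well patient, $H$ stays constant, and there is exactly one recurrence in the stage. The probability that it has not occurred by clock time $k$ is $q(k)=\min\{1,\delta\sigma(k)/(1-\delta)\}$. If it has not occurred by $\kappa$, it occurs at a uniform time in the second half of the stage.

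Take $r\equiv\theta$. The observed intensities are bounded, and the death probability under control is $d$.

A completed stage was an ill stage exactly when it contains no recurrence, and deaths occur only in ill stages. Hence $Z$ is a function of $O$, and (2) gives
$$
J/d=\psi(\theta)-E_0\{\psi(\eta)\mid\Delta=1\}.
$$
By Bayes' rule, a death at clock time $k$ has
$$
\eta=\theta e^{(1-\theta)k}\,\frac{\delta e^{-k}+(1-\delta)q(k)}{\delta e^{-\theta k}+(1-\delta)q(k)}. \tag{A.6}
$$
This lies between $\theta$ and $\theta e^{(1-\theta)\kappa}$. By (A.5), it tends to $\theta e^{(1-\theta)(k\wedge x)}$ as $\delta\to0$. Among control deaths, $k$ has density $e^{-k}/(1-e^{-\kappa})$ on $[0,\kappa]$.

Let $M\to\infty$ and then $\kappa\to\infty$. By bounded convergence, $\bar\eta\to E\eta_*$ and $J/d\to\psi(\theta)-E\psi(\eta_*)$, where $\eta_*=\theta e^{(1-\theta)(K_*\wedge x)}$. Direct integration gives
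$$
E\eta_*=1-(1-\theta)e^{-\theta x},\qquad E\log\eta_*=\log\theta+(1-\theta)(1-e^{-x}).
$$
Thus $\rho\to\rho_*$ and $J/d\to(1-\theta)(e^{-\theta x}-e^{-x})=F_\theta(\rho_*)$. ∎

## Appendix III. Proof of Theorem 2

**The limit law and part (a).** Since $\varepsilon$ is bounded, the model for $(W,K\wedge H(\tau),\Delta)$ is differentiable in quadratic mean with score $S$. The martingale isometry gives $E_0S^2=\gamma^2E_0\{\Delta\varepsilon(K)^2\}\le\gamma^2d$.

Differentiability in quadratic mean passes to any function of the data, and the score becomes its conditional expectation (van der Vaart, 1998, Section 25.5). The observed score is therefore $s$. Le Cam's third lemma and (5) give the stated limit.

Part (a) follows from the Cauchy–Schwarz inequality. Indeed, $\|s\|^2\le\gamma^2d$ and $\|M^D(\tau)\|^2=d$, so the projection of $s$ on $M^D(\tau)$ has squared norm $\gamma^2d\rho^2$.

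**Part (b).** Write $s=s^N+s^D$, with $s^N=\int b_N\,dM^N$ and $s^D=\int b_D\,dM^D$. Then
$$
\|s^D\|^2=E_0\{\Delta b_D(D)^2\},\qquad \rho=-E_0\{\Delta b_D(D)\}/(\gamma d).
$$
Since $|E_0(fs)|\le\|s^N\|$ for $f\in\mathcal N$, it suffices to show that $0\le\rho\le1$ and
$$
\|s^N\|^2\le2\gamma^2d\,\rho\log(1/\rho). \tag{A.7}
$$

Replacing $\varepsilon(k)$ by $\varepsilon(k)I(k\le k_0)$ changes $S$ by at most $|\gamma|e^{-k_0/2}$ in $L^2$. Both $s^N$ and $\rho$ are continuous in $S$. We may therefore assume that $\varepsilon$ vanishes beyond a constant $k_0$.

Then $S$ is bounded, and $Z_n=1+S/\sqrt n+O(1/n)$ uniformly. The observed likelihood ratio process is $1+E_0(S\mid\mathcal F_t)/\sqrt n+O(1/n)$, uniformly in $t$. Its jump at death gives $\eta_n=1+b_D(D)/\sqrt n+O(1/n)$. By (2),
$$
nJ_n\to\tfrac12\big(\|s\|^2-\|s^D\|^2\big)=\tfrac12\|s^N\|^2,\qquad \frac{1-\bar\eta_n}{1-\theta_n}\to\rho .
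$$
Moreover, $F_\theta(y)=(1-\theta)\int_1^{1/\theta}y^u\log(1/y)\,du$. Hence $nF_{\theta_n}(y)\to\gamma^2y\log(1/y)$ uniformly on $[0,1]$. Theorem 1 now yields $0\le\rho\le1$ and (A.7).

**Part (c).** We may take $0<\rho_*<1$. Use the construction of Appendix II with $x=-\log\rho_*$ and with $\sigma(k)=xe^{-k}/(k-x)$ for $k>x$. The law of $(N^*,H)$ is then free of $n$. With $\varepsilon\equiv1$ we have $s=S$, so $\|s\|^2=\gamma^2d$.

Expanding (A.6) at $\theta=1$ shows that a death at clock time $k$ has
$$
\frac{b_D}{\gamma}=k-1-\frac{\delta ke^{-k}}{\delta e^{-k}+(1-\delta)q(k)}.
$$
This is bounded on $[0,\kappa]$ and tends to $(k\wedge x)-1$ as $\delta\to0$. Letting $M\to\infty$ and then $\kappa\to\infty$ gives
$$
\rho\to E(1-K_*\wedge x)=e^{-x},\qquad \frac{\|s^N\|^2}{\gamma^2d}\to1-E(1-K_*\wedge x)^2=2xe^{-x}.
$$
So equality in (A.7) is approached.

It remains to align $f_Y$ with $s^N$. Fix one of these models, put $B(t)=\exp\int_0^th_0$, and define
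$$
Y=I(D>\tau/2)\,B(\tau/2)\Big\{C\pm\int_0^{\tau/2}\frac{b_N}{B}\,dM^N\Big\}.
$$
The integral is bounded, so $Y$ is bounded, and it is nonnegative for a large constant $C$. We have $I(D>t)B(t)=1-\int_0^tB\,dM^D$, and the two martingales have no common jumps. The product rule therefore shows that the projection of $Y$ on $\mathcal N$ is $\pm s^N$.

Give each survivor $\lfloor jY\rfloor$ further recurrences at independent uniform times in $(\tau/2,\tau]$. For survivors, this number is a function of $N^*\cap(0,\tau/2]$. The enlarged model thus satisfies the null, with $d$, $s^N$ and $\rho$ unchanged.

Since $|N(\tau)/j-Y|\le(M+1)/j$, the projection of $N(\tau)/j$ on $\mathcal N$ is within $(M+1)/j$ of $\pm s^N$ in $L^2$. Hence $E_0(f_Ys)\to\pm\|s^N\|$ as $j\to\infty$. A diagonal sequence completes the proof. ∎

## Appendix IV. Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Conditioning on $W$ shows that (8) is necessary, and that $V(u_0,u_1)$ is the supremum of its left side over compatible pairs. Compatible pairs form a convex set, since laws of $W$ can be mixed. The main task is to show that a pair of laws of $O$ is compatible whenever it is a weak limit of compatible pairs.

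*Step 1: compactness.* The enlarged sample space is Polish. Write $o\preceq o'$ if $D\le D'$, the event list of $o$ is an initial segment of that of $o'$, and all further events of $o'$ occur at or after $D$. This relation is closed, and $O_\omega(k)\preceq O_\omega(k')$ for $k<k'$.

Let $\mathcal G$ consist of the triples $(R,G_0,G_1)$ with the following properties.

- $R(0)=0$, and all difference quotients of $R$ lie in $\Theta$.
- $G_0$ and $G_1$ are laws of a pair $(k,o)$, under which $k$ has survival functions $e^{-k}$ and $e^{-R(k)}$ respectively.
- With $G=G_0+G_1$, the measure $G\otimes G$ gives no mass to the open set $\{k<k',\ o\not\preceq o'\}$.

Give $R$ the locally uniform topology, in which it ranges over a compact set, and give the measures the weak topology. By the portmanteau theorem, $\mathcal G$ is closed. A null model defines a random element of $\mathcal G$, in which $G_a$ is the law of $(K,O)$ given $W$ in arm $a$.

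Suppose that compatible pairs converge weakly to laws $(P_0,P_1)$ on the original sample space. The mean measures $EG_a$ along the sequence are tight, since both of their marginals are. By Markov's inequality and Prokhorov's theorem, the laws of the random triples are also tight. A subsequence therefore converges to a random element of $\mathcal G$ whose $o$-marginals average to $P_0$ and $P_1$. Almost surely, these marginals are carried by the original sample space.

*Step 2: recovering a latent triple.* Fix such a limiting triple. Let $\Sigma$ be the set of support points $(k,o)$ of $G$ with $o$ in the original sample space. It has full measure, and any two of its points with $k<k'$ satisfy $o\preceq o'$. Define
$$
r=R',\qquad H(t)=-\log G_0(D>t),\qquad N^*=\{t:G_0(o\text{ has an event at }t)>0\}.
$$
On $\Sigma$, $D$ is nondecreasing in $k$, and $k$ has a continuous law. Thus $\{D\le t\}$ agrees $G$-almost everywhere with a set $\{k\le k_t\}$. Computing its $G_0$-measure shows that $k_t=H(t)$. Using rational $t$ and $t=\tau$, we obtain $D=\inf\{t\le\tau:H(t)\ge k\}$ almost everywhere.

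Now take $(k,o)\in\Sigma$. Each event of $o$ belongs to every $o'$ with $(k',o')\in\Sigma$ and $k'>k$, so it lies in $N^*$. Conversely, let $t\in N^*$ with $t<D$. Some $(k',o')\in\Sigma$ with $k'\ne k$ has an event at $t$. Either $o'\preceq o$ or $o\preceq o'$, and in both cases $t$ is an event of $o$.

Hence $o=O_\omega(k)$ for $G$-almost every $(k,o)$, where $\omega=(N^*,H,r)$. By monotonicity, every $O_\omega(k)$ has finitely many events. The map from triples to $\omega$ is measurable: the $j$th point of $N^*$ is the $G_0$-essential infimum of the $j$th event time, and $r$ can be taken as an upper limit of difference quotients. This random $\omega$ generates $(P_0,P_1)$, so the pair is compatible.

*Step 3: separation and testing.* An incompatible pair thus lies outside the weak closure of a convex set. The Hahn–Banach theorem gives bounded continuous $u_0,u_1$ that violate (8).

The space of pairs of laws is separable and metrizable. By the Lindelöf property, countably many choices $(u_{0j},u_{1j})$, $j\ge1$, detect all incompatible pairs. Put
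$$
X_{ij}=\frac{1-A_i}{1-\pi}u_{0j}(O_i)+\frac{A_i}{\pi}u_{1j}(O_i)-V(u_{0j},u_{1j}).
$$
These variables lie in an interval of known length $c_j$. Reject if, for some $j$,
$$
\frac1n\sum_{i=1}^nX_{ij}>c_j\Big\{\frac{\log(2^j/\alpha)}{2n}\Big\}^{1/2}.
$$
Under the null, every $X_{ij}$ has nonpositive mean, so Hoeffding's inequality and a union bound give level $\alpha$. At an incompatible pair some $X_{ij}$ has positive mean, so the power tends to one by the law of large numbers. ∎

**Proof of Proposition 1.** The function $\varphi$, with $\varphi(0,0)=0$, is convex and positively homogeneous. Direct calculation shows that
$$
\varphi(e^{-y_0},e^{-y_1})\le1\quad\Longleftrightarrow\quad\theta_-y_0\le y_1\le\theta_+y_0. \tag{A.8}
$$

*Necessity.* Let $\mathcal B$ be a set of recurrence histories on $[0,t]$. Jensen's inequality and (A.8) give
$$
\varphi\{P_0(\mathcal B,D>t),\,P_1(\mathcal B,D>t)\}\le P\{N^*\cap(0,t]\in\mathcal B\}.
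$$
Add these inequalities for the histories with no event and with at least one event. For $\theta\in\{\theta_-,\theta_+\}$, as $t\to0$, we obtain
$$
1-t\,\frac{(\lambda_1+h_1)-\theta(\lambda_0+h_0)}{1-\theta}+\nu t+o(t)\le1 .
$$
Thus $(\tilde h_1-\theta\tilde h_0)/(1-\theta)\ge0$ for both values of $\theta$, which is the stated condition.

*Sufficiency.* Put $y_a=\log(\nu/\lambda_a)$. By (A.8), $\theta_-y_0\le y_1\le\theta_+y_0$. Since $\theta_-<\theta_+$, this and the stated condition force $y_a\ge0$ and $\tilde h_a\ge0$.

Let $N^*$ be a Poisson process of rate $\nu$, with counting function $N^*(t)$. Define
$$
H(t)=\tilde h_0t+y_0N^*(t),\qquad R\{H(t)\}=\tilde h_1t+y_1N^*(t).
$$
Extend $R$ linearly across the jumps of $H$, and with slope one beyond $H(\tau)$. All its slopes lie in $\Theta$.

In arm $a$, each point of $N^*$ is survived with probability $\lambda_a/\nu$, independently of the past. The observed recurrence intensity is therefore $\lambda_a$, and the observed death hazard is $\tilde h_a+\nu-\lambda_a=h_a$. ∎
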